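# The number of bin patterns in asymptotically exact solutions of the high-multiplicity bin packing problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the high-multiplicity bin packing problem, prescribed numbers of objects of $C$ different weights must be packed, without surplus, into bins of capacity $D$. Filippi and Agnetis gave an algorithm that exceeds the optimum by at most $C-2$ bins and uses at most $2C$ different bin patterns, at most $C$ of them more than once. They left open whether $2C$ is the minimum. We show that the worst-case minimum is $(3C-\log_2 C)/2+O(1)$. The lower bound holds for every asymptotically exact algorithm, whatever its running time. The upper bound is attained with the same error $C-2$ and, for fixed $C$, the same complexity. We also determine the cost of limiting repetitions. If only $C$ patterns may be repeated, then $2C$ cannot be improved. If $(1+\rho)C$ may be repeated, with $\rho>0$ fixed, and an error of $4C$ bins is allowed, then the minimum is $(\gamma(\rho)+o(1))C$, for an explicit piecewise linear function $\gamma$ that falls from $2$ to $3/2$.

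## 1. Introduction

We study the following problem.

BP$C$ Given an integer capacity $D$, distinct positive integer weights $p_1,\dots,p_C<D$, and positive integers $q_1,\dots,q_C$, pack exactly $q_j$ objects of weight $p_j$, for all $j$, into as few bins as possible.

An instance is written $(p,q,D)$, and its optimal value is $b^\star$. The content of a bin is described by a *pattern*, i.e., a nonnegative integer vector $x$ with $p^Tx\le D$. Since $b^\star$ may be exponential in the input size, a solution is given as a list of patterns with multiplicities. The length of this list governs the size of the output and, in cutting stock applications, the number of machine setups. The *error* of a solution is the number of bins it uses in excess of $b^\star$. An algorithm is *asymptotically exact* if, for fixed $p$ and $D$, its error is $o(b^\star)$ as the number of objects grows.

McCormick, Smallwood and Spieksma [15] showed that three patterns suffice for an optimal solution when $C=2$. For any $C\ge2$, Filippi and Agnetis [5] obtained error at most $C-2$ with at most $2C$ patterns, of which at most $C$ are used more than once. They remarked that $2C$ might not be the minimum. The error was later reduced by Filippi [4] and by Jansen and Solis-Oba [11]. Goemans and Rothvoss [6] then solved BP$C$ exactly in polynomial time for fixed $C$, and Koana and Kumabe [13] proved it fixed-parameter tractable.

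Exact solutions can be long. Eisenbrand and Shmonin [3] proved that $2^C$ patterns suffice for an optimal solution, and Jansen, Ohnesorge, Pirotton and Tutas [10] that $2^{\Omega(C)}$ may be needed. Recently, Jansen, Ohnesorge and Pirotton [9] showed that $33(C+1)+1$ patterns suffice for error one. The lower bound they record is $C$, from instances with one object per bin. To our knowledge, the leading coefficient for asymptotically exact solutions was only known to lie between $1$ and $2$.

In this paper we determine the worst-case number of patterns up to an additive constant. It is

$$\frac{3C-\log_2 C}{2}+O(1).$$

No asymptotically exact algorithm can always use fewer than $(3C-\lceil\log_2C\rceil)/2$ patterns. Conversely, this value plus an absolute constant can be guaranteed together with error at most $C-2$, by solving a single linear program as in [5]. The constant is large and we do not optimize it.

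Any saving requires repeating more patterns: we show that $2C$ is best possible if only $C$ patterns may be repeated. For fixed $\rho>0$, if $(1+\rho)C$ patterns may be repeated and error $4C$ is allowed, the answer is $(\gamma(\rho)+o(1))C$ as $C$ grows, where

$$\gamma(\rho)\equiv\max_{k=2,3,\dots}\Big\{2-\frac1k-(k-2)\rho\Big\}. \tag{1}$$

The lower bounds come from instances in which only $C$ patterns fill a bin completely. All of them must be used, and a congruence obstruction forces many more. For the upper bounds, we set some objects aside before solving the linear program, and round by the method of Beck and Fiala [2], in the weighted form of Karp et al. [12]. No object heavier than $D/2$ is then left over, and the other leftovers can be grouped at a cost of about half a pattern per weight. Discrepancy methods have previously served to reduce the number of bins, see Hoberg and Rothvoss [8]. The coefficient $3/2$ also occurs in a related theorem of Aliev et al. [1]: most integer points of a pointed rational $n$-dimensional cone are nonnegative integer combinations of $\lfloor 3n/2\rfloor$ Hilbert basis elements. Our proof does not use their argument.

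Section 2 fixes the notation. Section 3 contains the lower bounds and Section 4 the algorithms. Section 5 lists some remaining questions.

## 2. Preliminaries

Logarithms are to base 2, and $e_j$ is the $j$th unit vector. Constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise. Time is measured in arithmetic operations. We call the indices $1,\dots,C$ *types*.

A *packing* of a nonnegative integer vector $r$ is a set $\sigma=\{(x^1,b_1),\dots,(x^s,b_s)\}$ of distinct nonzero patterns with positive integer multiplicities such that $\sum_i b_ix^i=r$. A *solution* is a packing of $q$. We write

$$b(\sigma)\equiv\sum_i b_i,\qquad s(\sigma)\equiv s,\qquad s_2(\sigma)\equiv|\{i:b_i\ge2\}|.$$

The patterns counted by $s_2$ are *repeated*. When assembling a packing, we discard zero terms and merge equal patterns.

Let $\kappa_j\equiv\lfloor D/p_j\rfloor$. Type $j$ is *large* if $\kappa_j=1$, *medium* if $\kappa_j=2$, and *small* if $\kappa_j\ge3$. A pattern holds at most two objects that are not small. We use the harmonic weighting (cf. [14])

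$$W(x)\equiv\sum_j x_j/\kappa_j.$$

*Remark 1.* Let $x$ be a nonnegative integer vector. $(a)$ If $W(x)\le1$, then $x$ is a pattern. $(b)$ If $x$ contains only small objects, then $W(x)\le\frac43\,p^Tx/D$. $(c)$ If $x$ is a pattern, then $W(x)\le 7/4$.

These follow from $p_j/D\le1/\kappa_j\le(1+1/\kappa_j)\,p_j/D$. In $(c)$, we get $W(x)\le3/2$ if there is no large object, and $W(x)\le1+\frac32\cdot\frac12$ otherwise.

A *basic fractional packing* of $r$ is a representation $r=\sum_i\lambda_iv^i$, with linearly independent patterns $v^i$ and all $\lambda_i>0$, that minimizes $\sum_i\lambda_i$ among all nonnegative combinations of patterns equal to $r$. It has at most $C$ terms. If $r\le q$, then $\sum_i\lambda_i\le b^\star$, since deleting objects from a solution gives a packing of $r$. For fixed $C$, a basic fractional packing can be computed in $O(\mathrm{poly}(\log D))$ time, with a polynomial independent of $C$ [5, Section 4.2].

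Given a basic fractional packing of $q$, let $\phi_i\equiv\lambda_i-\lfloor\lambda_i\rfloor$. *Rounding down* uses each $v^i$ exactly $\lfloor\lambda_i\rfloor$ times, and leaves the integer residual $w\equiv\sum_i\phi_iv^i$. By Remark 1$(c)$,

$$W(w)\le\tfrac74C,\qquad \sum_i\lfloor\lambda_i\rfloor+W(w)\le b^\star+\tfrac34C. \tag{2}$$

## 3. Lower bounds

### 3.1. Instances with few full patterns

A pattern $x$, or a bin, is *full* if its weight is exactly $D$. Our construction combines pairwise coprime divisors of $D$, as in the three-weight example of [5, Section 4], with an observation used by Harborth [7]: if a sum of $k$ vectors from $\{0,1\}^m$ is divisible by $k$, then the $k$ vectors are equal.

Fix integers $C\ge2$, $k\ge2$ and $m$ with $\lceil\log C\rceil\le m\le C$. Choose distinct vectors $u^1,\dots,u^C\in\{0,1\}^m$, the first $m$ being the unit vectors. Choose pairwise coprime integers $n_1,\dots,n_m$, all greater than $(k+1)m$ and congruent to $1$ modulo $k$. For instance, after choosing $n_1$ one may take $n_{j+1}=1+kn_1\cdots n_j$. Define

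$$D\equiv kn_1\cdots n_m,\qquad p_j\equiv\frac D{n_j}\quad(j\le m),\qquad p_i\equiv\frac1k\Big(D-\sum_{j\le m}u^i_jp_j\Big)\quad(i>m).$$

The weights are integers. Since $\sum_{j\le m}p_j<D/(k+1)$, we have $D/(k+1)<p_i\le D/k$ for $i>m$. Thus a bin holds at most $k$ objects of the types $i>m$. By coprimality, for integers $a_j$,

$$\sum_{j\le m}a_j/n_j\in\mathbb Z\quad\Longrightarrow\quad n_j\mid a_j\ \text{ for all }j. \tag{3}$$

In particular, the weights are distinct.

**Lemma 1.** *The full patterns are exactly the $C$ vectors*

$$v^j\equiv n_je_j\quad(j\le m),\qquad v^i\equiv ke_i+\sum_{j\le m}u^i_je_j\quad(i>m).$$

*Proof.* These vectors are full by construction. Conversely, let $x$ be full, and set $c\equiv\sum_{i>m}x_i\le k$ and $a\equiv\sum_{i>m}x_iu^i$. Multiplying $p^Tx=D$ by $k/D$ gives

$$\sum_{j\le m}\frac{kx_j-a_j}{n_j}=k-c.$$

By (3), $kx_j-a_j=n_jy_j$ for integers $y_j$ whose sum is $k-c$. They are nonnegative, because $kx_j-a_j\ge-k>-n_j$. As $n_j$ is $1$ modulo $k$, each $a_j+y_j$ is divisible by $k$. But

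$$a+y=\sum_{j\le m}y_ju^j+\sum_{i>m}x_iu^i$$

is a sum of exactly $k$ vectors from $\{0,1\}^m$. Each of its coordinates is therefore $0$ or $k$, and the $k$ vectors coincide. If they equal $u^i$ with $i>m$, then $x_i=k$, $y=0$ and $a=ku^i$, so $x=v^i$. If they equal $u^j$ with $j\le m$, then $c=0$, $a=0$ and $y=ku^j$, so $x=v^j$. □

### 3.2. Counting the patterns

For a positive integer $N$, let

$$q\equiv N\sum_{i=1}^Cv^i+\sum_{j\le m}(n_j-1)e_j+(k-1)\sum_{i>m}e_i.$$

Then $CN\le b^\star\le C(N+1)$. Let $\delta\equiv1/(2CD)$, and note that $p$, $D$ and $\delta$ do not depend on $N$.

**Theorem 1.** *Let $N>2CD+3$, and let $\sigma$ be a solution of the above instance with $b(\sigma)\le(1+\delta)b^\star$. Then:*

$(I)$ $s_2(\sigma)\ge C$;

$(II)$ $s(\sigma)\ge C+(1-1/k)(C-m)-(k-2)(s_2(\sigma)-C)$;

$(III)$ *if $m=C$ and $s_2(\sigma)=C$, then $s(\sigma)\ge2C$.*

*Proof.* We have

$$b(\sigma)\le CN+C+\frac{N+1}{2D}<CN+\frac{N-1}{D}.$$

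Since $p^Tq\ge CND$, the total unused capacity is less than $N-1$. Hence fewer than $N-1$ bins are not full.

$(I)$ Let $i>m$. There are $kN+k-1$ objects of type $i$, and $v^i$ is the only full pattern containing them. So $v^i$ is used at most $N$ times. If it were used at most once, at least $k(N-1)$ of these objects would lie in non-full bins. This would require at least $N-1$ such bins, a contradiction.

Now let $j\le m$. The patterns $v^i$ with $i>m$, being used at most $N$ times each, leave at least $Nn_j$ objects of type $j$. If $v^j$ were used at most once, at least $(N-1)n_j$ of them would lie in non-full bins, with the same contradiction. Thus all $C$ full patterns are repeated.

$(II)$ There are $a\equiv s_2(\sigma)-C$ repeated non-full patterns, and they contain at most $ka$ of the types $i>m$. Each other type $i>m$ has at least $k-1$ objects in non-full bins, and the patterns of these bins are not repeated. Each bin holds at most $k$ such objects. Therefore

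$$s(\sigma)\ge C+a+\frac{k-1}{k}\,(C-m-ka),$$

which is $(II)$.

$(III)$ If $m=C$, each $v^j$ is used at most $N$ times. The non-full bins then carry a weight of at least $D\sum_j(1-1/n_j)>(C-1)D$, so there are at least $C$ of them. If $s_2(\sigma)=C$, their patterns are distinct. □

Take $k=2$, first with $m=\lceil\log C\rceil$ and then with $m=C$, and let $N$ grow.

**Corollary 1.** *For every $C\ge2$, any asymptotically exact algorithm for BP$C$ uses at least $(3C-\lceil\log C\rceil)/2$ patterns on some instances. If it never repeats more than $C$ patterns, it uses at least $2C$ patterns on some instances.*

As an illustration, let $C=4$, $k=m=2$ and $(n_1,n_2)=(7,9)$. Then $D=126$ and $p=(18,14,63,47)$. The full patterns are $(7,0,0,0)$, $(0,9,0,0)$, $(0,0,2,0)$ and $(1,1,0,2)$. All four are needed, and a fifth is needed because $q_3$ and $q_4$ are odd.

## 4. Matching upper bounds

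### 4.1. Rounding and packing the residual

The first lemma leaves less than two bins' worth of each type unpacked, and nothing of the large types. It also controls one linear function of our choice.

**Lemma 2.** *Given an instance and nonnegative rationals $c_0,c_1,\dots,c_C$, we can find at most $C$ patterns $v^i$ and integers $z_i\ge0$ such that the residual $r\equiv q-\sum_iz_iv^i$ satisfies:*

$(a)$ $0\le r_j\le2\kappa_j-2$ *for all $j$;*

$(b)$ $\sum_iz_i\le b^\star+C$;

$(c)$ $c_0\sum_iz_i+\sum_{j=1}^Cc_jr_j\le c_0b^\star+\sum_{j=1}^Cc_j(\kappa_j-1)$.

*Proof.* Set aside $\mu_j\equiv\min\{q_j,\kappa_j-1\}$ objects of each type $j$. Take a basic fractional packing $q-\mu=\sum_i\lambda_iv^i$, and start from $z=\lambda$. At this point $r=\mu$ and $(c)$ holds.

Let $F$ be the set of indices $i$ for which the current $z_i$ is not an integer. Call type $j$ *active* if $\sum_{i\in F}v^i_j\ge\kappa_j+1$. The patterns indexed by $F$ have total weight at most $|F|D$, and each active type contributes more than $D$ to this weight. So, if $F\ne\emptyset$, fewer than $|F|$ types are active. Hence there is a nonzero vector $d$, supported on $F$, with $\sum_id_iv^i_j=0$ for every active $j$.

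Choose the sign of $d$ so that the left-hand side of $(c)$ does not increase along $d$. Move $z$ in this direction until a coordinate in $F$ first becomes an integer. After at most $C$ such moves, $z_i\in\{\lfloor\lambda_i\rfloor,\lceil\lambda_i\rceil\}$ for all $i$. This gives $(b)$ and $(c)$.

For $(a)$, consider the first moment at which type $j$ is not active. Then $r_j=\mu_j$ and $\sum_{i\in F}v^i_j\le\kappa_j$. The final value of each $z_i$ with $i\in F$ differs from its current value by less than 1, and the other coordinates no longer change. So the final integer $r_j$ satisfies $|r_j-\mu_j|\le\kappa_j-1$. This proves $(a)$ if $\mu_j=\kappa_j-1$. Otherwise $\mu_j=q_j$, no $v^i$ contains type $j$, and $r_j=\mu_j$. □

The second lemma packs a residual at a cost of about $1/\kappa_j$ patterns for type $j$.

**Lemma 3.** *Let $g\ge2$ be an integer, and let $r$ be a nonnegative integer vector with support $J$. Let $\nu$ be the number of $j\in J$ with $\kappa_j\ge g^3$, and $\nu'$ the number of $j$ with $r_j>g\kappa_j$. We can build a packing $\sigma$ of $r$ with*

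$$s(\sigma)\le\sum_{j\in J}\frac1{\kappa_j}+\frac{2\nu}g+\nu'+O_g(1),\qquad b(\sigma)\le W(r)+\frac{2\nu}g+O_g(1).$$

*Proof.* If $r_j>g\kappa_j$, use the pattern $\kappa_je_j$ exactly $\lfloor r_j/\kappa_j\rfloor$ times. This takes $\nu'$ patterns, and reduces $W(r)$ by the number of bins used. We may thus assume that $1\le r_j\le g\kappa_j$ for every type still to be packed.

Classify the types with $\kappa_j<g^3$ by the pair $(\kappa_j,r_j)$. Split the class with pair $(\kappa,t)$ into blocks of $\kappa$ types, with at most one shorter block. The incidence vector of a block is a pattern, and we use it $t$ times. A complete block $B$ costs $1=\sum_{j\in B}1/\kappa_j$ pattern and $t=\sum_{j\in B}r_j/\kappa_j$ bins. There are $O_g(1)$ classes and $t<g^4$, so the shorter blocks cost $O_g(1)$ patterns and bins.

Split the types with $\kappa_j\ge g^3$ into at most $\lceil\nu/g\rceil$ blocks of at most $g$ types. Let $r'$ be the restriction of $r$ to one block, and let $t\equiv\lceil W(r')\rceil\le g^2$. Division with remainder gives $r'=tx+y$ with $0\le y_j<t$. Then $W(x)\le1$ and $W(y)\le g\cdot g^2/g^3=1$, so $x$ and $y$ are patterns. The block costs at most two patterns and $t+1\le W(r')+2$ bins. □

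These two lemmas already yield the coefficient $3/2$. The logarithmic term requires a closer look at instances resembling those of Section 3.

### 4.2. Instances in which almost all types are medium

Let $X$ be the number of types that are not medium. In this subsection we assume that $X<4\log C$ and that $C$ exceeds a sufficiently large absolute constant. Lemma 3 is used with $g=100$.

Let $h\equiv\lceil\sqrt C\,\rceil$, and let $H$ be the set of the $h$ lightest medium types. Let $A$ be the set of small types $\ell$ with $p_\ell+2p_j\le D$ for all $j\in H$. Define

$$Z\equiv|\{x\in\{0,1\}^A:W(x)\le1/2\}|.$$

If $Z$ is large, we save patterns on the types of $A$. If it is small, we save patterns on the medium types.

**Lemma 4.** *If $Z\ge C/4$, then for every integer vector $r$ satisfying Lemma 2$(a)$ we can build a packing with at most $(C-\log C)/2+O(1)$ patterns and $W(r)+O(\log C)$ bins.*

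*Proof.* The vector $r$ vanishes on large types and is at most 2 on medium types. If $r_j=0$ for at least $h/2$ types of $H$, apply Lemma 3, with $\nu\le X$ and $\nu'=0$. It uses at most $C/2-h/4+O(\log C)$ patterns, and we are done.

Otherwise more than $h/4$ types of $H$ have the same residual $a\in\{1,2\}$. Form $\lfloor h/8\rfloor$ disjoint pairs $\{i,j\}$ of them. Pack each pair by using the pattern $e_i+e_j$ exactly $a$ times, and call these patterns *hosts*. Each host has room for any one object of a type in $A$.

Since $Z>1$, the set $A$ is not empty. For $\ell\in A$, two divisions with remainder give

$$r_\ell=2|A|\,x_\ell+ay_\ell+u_\ell,\qquad 0\le ay_\ell+u_\ell<2|A|,\qquad 0\le u_\ell<a.$$

We pack the three parts separately.

- As $r_\ell\le2\kappa_\ell$, we have $W(x)\le1$. We use the pattern $x$ exactly $2|A|$ times.
- We have $\sum_\ell y_\ell<2|A|^2\le\lfloor h/8\rfloor$. For each $\ell$ we add one object of type $\ell$ to $y_\ell$ hosts, using each host at most once. This packs $ay$ with no new pattern or bin.
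- The vector $u$ is binary. We pack its objects with $\kappa_\ell=3$ three to a bin. We pack the others in sequence, opening a new bin when $W$ would exceed 1, so that all these bins but the last have $W>3/4$. With $\omega_\ell\equiv\min\{1/3,\,4/(3\kappa_\ell)\}$, the vector $u$ takes at most $\sum_{\ell\in A}\omega_\ell+2$ bins.

All remaining types are packed by Lemma 3. Apart from its constant term, that lemma charges $1/2$ pattern to a medium type and at most $1/3+1/50<1/2$ to a small one. The hosts also cost $1/2$ pattern per medium type. Altogether we use at most $W(r)+O(\log C)$ bins, and the number of patterns is at most

$$\frac C2-\sum_{\ell\in A}\Big(\frac12-\omega_\ell\Big)+O(1). \tag{4}$$

It remains to estimate the sum. We have $\log(1+2^{-6t})\le1-2t$ for $0\le t\le1/3$, since the left-hand side is convex and the inequality holds at both endpoints. Every vector $\xi$ counted by $Z$ satisfies $\omega^T\xi\le\frac43W(\xi)\le\frac23$. Hence

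$$\frac C4\le Z\le\sum_{\xi\in\{0,1\}^A}2^{4-6\omega^T\xi}=16\prod_{\ell\in A}(1+2^{-6\omega_\ell})\le16\prod_{\ell\in A}2^{1-2\omega_\ell}.$$

So the sum in (4) is at least $\frac12\log C-3$. □

**Lemma 5.** *If $Z<C/4$, then we can build a solution with at most $(3C-h)/2+O(\log C)$ patterns and $b^\star+\frac34C+O(\sqrt C)$ bins.*

*Proof.* Take a basic fractional packing $q=\sum_i\lambda_iv^i$. Call a pattern a *double* of the medium type $j$ if it contains two objects of type $j$. Its other objects are small and weigh less than $D/3$ in total.

We first reduce the number of doubles by the midpoint exchange of Eisenbrand and Shmonin [3]. Suppose that two doubles $v,v'$ of different types are congruent modulo 2, and have coefficients $\lambda\le\lambda'$. Rewrite

$$\lambda v+\lambda'v'=2\lambda\,\frac{v+v'}2+(\lambda'-\lambda)v'.$$

The midpoint is a pattern and is not a double. Linear independence and the sum of the coefficients are preserved. After at most $C$ exchanges, no such pair is left.

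The small objects in a double of a type outside $H$ all have types in $A$. By Remark 1$(b)$, the reduction of this double modulo 2 is counted by $Z$. Therefore at most $h+C/4$ medium types have a double in our fractional packing.

Now round down, leaving the residual $w$. Let $F\equiv\{i:\phi_i>0\}$, and let $U$ be the set of medium types with $w_j>0$. For $j\in U$, put $d_j\equiv\sum_{i\in F}v^i_j$, so that $d_j>w_j\ge1$. The patterns indexed by $F$ are linearly independent and contain no medium type outside $U$. Thus $|F|\le|U|+X$. Each contains at most two medium objects, so

$$\sum_{j\in U}(d_j-2)\le2X.$$

Call $j\in U$ *exceptional* if $d_j\ge3$. There are at most $2X$ exceptional types, and their values $d_j$ sum to at most $6X$. Every other $j\in U$ has $d_j=2$ and $w_j=1$.

We claim that, by rounding up at most $h$ coefficients instead, we can obtain a residual $r$ with $0\le r\le w$ that contains at most $C-h$ medium types. If $|U|\le C-h$, take $r=w$.

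Otherwise, at least $C-2h-2X-C/4\ge C/2$ types of $U$ are not exceptional and have no double. Each occurs in exactly two patterns indexed by $F$, whose fractional parts sum to 1. So at least $C/4$ patterns have $\phi_i\ge1/2$, contain a medium object, and are not doubles.

Among them, discard the at most $6X$ patterns that contain an exceptional type. For each non-medium type $\ell$, also discard those with $v^i_\ell>w_\ell/h$. There are fewer than $2h$ of these for each $\ell$, because each contributes more than $w_\ell/(2h)$ to $w_\ell$. At least $C/4-6X-2hX\ge3h$ patterns survive, and each shares a medium type with at most two other survivors. We can thus choose $h$ survivors, no two of which share a medium type. Their sum is at most $w$, and it equals $w$ on at least $h$ types of $U$. Rounding up their coefficients proves the claim.

Pack $r$ by Lemma 3. Here $\nu\le X$ and $\nu'\le3X$, so this takes at most $(C-h)/2+O(\log C)$ patterns, in addition to the at most $C$ patterns $v^i$. By (2), the total number of bins is at most $b^\star+\frac34C+h+O(\log C)$. □

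### 4.3. An algorithm with error $C-2$

Let $C_0$ be a sufficiently large absolute constant. Lemma 3 is again used with $g=100$.

**Algorithm 1**

*Step 1.* If $C<C_0$, return the solution of Filippi and Agnetis [5].

*Step 2.* If at most $C/10$ types are large or medium, round down a basic fractional packing of $q$, pack the residual by Lemma 3, and return the result.

*Step 3.* If $X<4\log C$ and $Z<C/4$, return the solution of Lemma 5.

*Step 4.* Apply Lemma 2 with $c_0=1$ and $c_j=1/\kappa_j$. Pack the residual by Lemma 3 if $X\ge4\log C$, and by Lemma 4 otherwise. Return the result.

**Theorem 2.** *For every instance of BP$C$ with $C\ge2$, Algorithm 1 returns a solution $\sigma$ with*

$$b(\sigma)\le b^\star+C-2,\qquad s(\sigma)\le\frac{3C-\log C}2+O(1).$$

*For fixed $C$ it runs in $O(\mathrm{poly}(\log D))$ time, with a polynomial independent of $C$.*

*Proof.* We distinguish four cases, according to the step that returns $\sigma$.

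*Case 1.* By [5, Lemma 3 and Theorem 2], the error is at most $C-2$ and $s(\sigma)\le2C$. Here $2C=O(1)$.

*Case 2.* We have $\sum_j1/\kappa_j\le\frac1{10}C+\frac13\cdot\frac9{10}C=0.4\,C$. Moreover $2\nu/g\le0.02\,C$, and (2) gives $\nu'\le W(w)/g\le0.02\,C$. Hence $s(\sigma)\le1.44\,C+O(1)$. Again by (2), the error is at most $0.77\,C+O(1)$. Both bounds suffice for $C\ge C_0$.

*Case 3.* The bounds of Lemma 5 suffice for $C\ge C_0$, since $h\ge\sqrt C$.

*Case 4.* More than $C/10$ types have $\kappa_j\le2$. So Lemma 2$(c)$ gives

$$\sum_iz_i+W(r)\le b^\star+C-\sum_j\frac1{\kappa_j}\le b^\star+0.95\,C.$$

With either way of packing $r$, the error is at most $0.97\,C+O(\log C)\le C-2$.

If $X<4\log C$, then $Z\ge C/4$, and Lemma 4 gives the bound on $s(\sigma)$. Suppose that $X\ge4\log C$. By Lemma 2$(a)$, the residual contains no large type and $\nu'=0$. Lemma 3 then gives

$$s(\sigma)\le C+\frac{C-X}2+\Big(\frac13+\frac1{50}\Big)X+O(1)\le\frac{3C}2-\frac X8+O(1),$$

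and $X/8\ge\frac12\log C$.

Finally, the algorithm computes one basic fractional packing. The number of further arithmetic operations is polynomial in $C$. In particular, $Z$ is needed only when $|A|<4\log C$, and is found by enumerating at most $C^4$ vectors. For fixed $C$, all numbers have polynomial size. □

Corollary 1 and Theorem 2 together answer the question raised in [5].

**Corollary 2.** *The least $s$ such that every instance of BP$C$ has a solution with error at most $C-2$ and at most $s$ patterns is $(3C-\log C)/2+O(1)$. The same holds if $C-2$ is replaced by any larger function of $C$ and $D$.*

### 4.4. Limiting the repeated patterns

The function $\gamma$ defined in (1) is convex, continuous and piecewise linear for $\rho>0$, with breakpoints $1/(k(k+1))$, $k\ge2$. It equals $3/2$ exactly when $\rho\ge1/6$, and it tends to $2$ as $\rho$ tends to $0$.

**Theorem 3.** *Fix $\rho>0$ and $\varepsilon>0$.*

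$(I)$ *For every $C\ge2$, any asymptotically exact algorithm for BP$C$ that repeats at most $(1+\rho)C$ patterns uses at least $\gamma(\rho)C-\lceil\log C\rceil$ patterns on some instances.*

$(II)$ *If $C$ is sufficiently large in terms of $\rho$ and $\varepsilon$, then for every instance we can find, within the time bound of Theorem 2, a solution $\sigma$ with*

$$b(\sigma)\le b^\star+4C,\qquad s_2(\sigma)\le(1+\rho)C,\qquad s(\sigma)\le(\gamma(\rho)+\varepsilon)C.$$

*Proof.* $(I)$ Apply Theorem 1$(II)$ with $m=\lceil\log C\rceil$ and a value of $k$ attaining the maximum in (1).

$(II)$ We may assume that $\rho\le1/6$. Choose a rational $\theta\in(0,\rho)$ with $\gamma(\theta)\le\gamma(\rho)+\varepsilon/2$. Choose an integer $g\ge4$ with $2/g<\min\{\rho-\theta,\varepsilon/2\}$.

Order the types by nonincreasing $\kappa_j$. Let $T$ be the shortest initial segment with $\sum_{j\in T}1/\kappa_j\ge\theta C$, or the set of all types if there is none. In both cases this sum is at most $\theta C+1$. Apply Lemma 2 with $c_j=1/\kappa_j$ for $j\notin T$, and with $c_0$ and all other $c_j$ equal to zero. Pack the residual objects of the types in $T$ by Lemma 3. This takes at most

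$$\theta C+2C/g+O_g(1)\le\rho C \tag{5}$$

patterns.

If $T$ contains all types, put $k\equiv1$. Otherwise let $k\equiv\max_{j\notin T}\kappa_j$. Then $\kappa_j\ge k$ on $T$, so $|T|\ge k\theta C$ and $k\le1/\theta$. For each $\kappa\le k$, list type by type the residual objects with $j\notin T$ and $\kappa_j=\kappa$. Cut the list into consecutive bins of $\kappa$ objects, the last possibly shorter. By Lemma 2$(c)$, the total number of these bins is at most

$$\sum_{j\notin T}\Big(1-\frac1{\kappa_j}\Big)+k\le(1-k\theta)\Big(1-\frac1k\Big)C+k. \tag{6}$$

Two of these bins could have the same pattern only if both consisted of $\kappa_j$ objects of one type $j$. This is excluded by $r_j\le2\kappa_j-2$. Hence every repeated pattern is either some $v^i$ or is counted in (5), and $s_2(\sigma)\le(1+\rho)C$.

Adding (5), (6) and the patterns $v^i$, we get

$$s(\sigma)\le\Big(2-\frac1k-(k-2)\theta\Big)C+\frac{2C}g+O_{g,\theta}(1).$$

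The first coefficient is at most $\gamma(\theta)$. This holds also for $k=1$, where it equals $1+\theta<3/2$. The bound on $s(\sigma)$ follows. Finally, Lemma 2$(b)$ and $W(r)\le2C$ give

$$b(\sigma)\le b^\star+3C+2C/g+O_{g,\theta}(1)\le b^\star+4C.$$

The time analysis is that of Theorem 2. □

## 5. Conclusions and open questions

We determined, up to an additive constant, how many patterns an asymptotically exact solution of BP$C$ needs in the worst case. We close by relating this to earlier work.

- Of the two bounds in [5], $2C$ patterns and $C$ repeated patterns, neither can be lowered while the other is kept. The total can be brought down to $(3/2+o(1))C$, and this requires at least $(7/6-o(1))C$ repeated patterns.
- Corollary 1 applies to solutions with error one. The best leading coefficient in the theorem of [9] therefore lies between $3/2$ and $33$. We do not know whether $(3/2+o(1))C$ patterns suffice for constant error, or even for error $o(C)$.
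- Theorem 2 improves on [5] only for large $C$, whereas the lower bound holds for all $C\ge2$. For $C=2$ it shows that the three patterns of [15] are needed even for asymptotically exact solutions. For $C=3$ our lower bound is 4, against the upper bound 6 of [5].
- As in [5] and [9], a solution must pack exactly $q_j$ objects of each type. If surplus objects are allowed, rounding up a basic fractional packing gives an asymptotically exact solution with $C$ patterns. Thus $(C-\log C)/2+O(1)$ additional patterns is the worst-case cost of meeting the demands exactly.

## References

1. Aliev, I., Henk, M., Hogan, M., Kuhlmann, S., Oertel, T.: New bounds for the integer Carathéodory rank. arXiv:2211.03150 (2022)
2. Beck, J., Fiala, T.: "Integer-making" theorems. Discrete Appl. Math. **3**, 1–8 (1981)
3. Eisenbrand, F., Shmonin, G.: Carathéodory bounds for integer cones. Oper. Res. Lett. **34**, 564–568 (2006)
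4. Filippi, C.: On the bin packing problem with a fixed number of object weights. Eur. J. Oper. Res. **181**, 117–126 (2007)
5. Filippi, C., Agnetis, A.: An asymptotically exact algorithm for the high-multiplicity bin packing problem. Math. Program. **104**, 21–37 (2005)
6. Goemans, M.X., Rothvoss, T.: Polynomiality for bin packing with a constant number of item types. J. ACM **67** (6), Article 38 (2020)
7. Harborth, H.: Ein Extremalproblem für Gitterpunkte. J. Reine Angew. Math. **262/263**, 356–360 (1973)
8. Hoberg, R., Rothvoss, T.: A logarithmic additive integrality gap for bin packing. In: Proceedings of SODA 2017, pp. 2616–2625
9. Jansen, K., Ohnesorge, F., Pirotton, L.: Linear configuration support for additive-one bin packing. arXiv:2612.07749 (2026)
10. Jansen, K., Ohnesorge, F., Pirotton, L., Tutas, M.: The support of bin packing is exponential. arXiv:2512.02758 (2025)
11. Jansen, K., Solis-Oba, R.: An OPT+1 algorithm for the cutting stock problem with constant number of object lengths. In: Proceedings of IPCO 2010, pp. 438–449
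12. Karp, R.M., Leighton, F.T., Rivest, R.L., Thompson, C.D., Vazirani, U.V., Vazirani, V.V.: Global wire routing in two-dimensional arrays. Algorithmica **2**, 113–129 (1987)
13. Koana, T., Kumabe, S.: High-multiplicity bin packing is FPT. arXiv:2609.16923 (2026)
14. Lee, C.C., Lee, D.T.: A simple on-line bin-packing algorithm. J. ACM **32**, 562–572 (1985)
15. McCormick, S.T., Smallwood, S.R., Spieksma, F.C.R.: A polynomial algorithm for multiprocessor scheduling with two job lengths. Math. Oper. Res. **26**, 31–49 (2001)
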